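# CRITICAL TEST OPERATORS FOR SYSTEMS OF GENERALIZED VARIATIONAL INEQUALITIES IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the test operator $g$ in a generalized variational inequality can replace the assumption that the constraint set is a sunny nonexpansive retract. It can in real $L^p$ over a nonatomic probability space, $1<p<\infty$, $p\ne2$. For each Orlicz ball of test points, we find the only closed constraint set on which the basic inequality is uniquely solvable for all data. When the constraint set is an Orlicz ball, a dilation $g=\gamma I$ gives unique solvability if and only if the set is an $L^q$-ball with $q\ge\max\{1,p-1\}$ and $\gamma$ equals one explicit number. On the unit ball, with this $\gamma$, the two-step algorithm based on the radial retraction converges strongly under a sharp Lipschitz condition.

*Mathematics Subject Classification:* 47J20, 47J25, 46B20, 46E30.

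*Key words and phrases:* Variational inequality; Test operator; Sunny retraction; Orlicz ball; Minimal point.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be closed. Given $A_i,g_i:C\to E$ and $\rho,\eta>0$, consider the problem of finding $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \rho A_1(y^*)+x^*-g_1(y^*),\,J(g_1(x)-x^*)\rangle\ge0, &\forall x\in C,\\
\langle \eta A_2(x^*)+y^*-g_2(x^*),\,J(g_2(x)-y^*)\rangle\ge0, &\forall x\in C.
\end{cases}\tag{1.1}
$$

Jeong [9] introduced this system for convex $C$. For a Hilbert space and $g_1=g_2=I$ it is the system of Ceng, Wang and Yao [5]. Test points of the form $g(x)$ were used in Hilbert spaces by Noor [13].

Each line of (1.1) is an instance of the following basic inequality, with test set $D=g_i(C)$. Given $z\in E$, find $x\in C$ with

$$
\langle x-z,\,J(d-x)\rangle\ge0,\qquad\forall d\in D.\tag{1.2}
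$$

We call the pair $(C,D)$ *well posed* if (1.2) has exactly one solution for every $z\in E$.

For convex $C$, the pair $(C,C)$ is well posed precisely when $C$ is a sunny nonexpansive retract of $E$ (Bruck [4], Reich [15]). This is the standing hypothesis of the retraction method [1, 9], and it is restrictive. For instance, in dimension at least three the radial retraction onto the unit ball is nonexpansive only in inner product spaces [7].

The fixed point formulation in [9, Theorem 3.1] applies this criterion with $g_i(C)$ in place of $C$. That step is not valid in general: if $C=[-1,1]$, $D=\frac12C$ and $z=2$, every point of $[\frac12,1]$ solves (1.2). In a Hilbert space, $(C,D)$ is well posed only when $C$ is the closed convex hull of $D$, so changing the test set gains nothing. We ask:

*Outside Hilbert spaces, can a test operator make (1.2) well posed on a set that is not a sunny nonexpansive retract? For which sets does a dilation do so?*

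We answer the first question affirmatively, and the second completely for Orlicz balls, in nonatomic $L^p$ with $1<p<\infty$, $p\neq2$. For $\max\{1,p-1\}\le q<\infty$ put

$$
\kappa(p,q)=\sup_{0<w<1}\big(w^{p-1}+(1-w)^{p-1}\big)^{\frac1q}\big(w^{\sigma}+(1-w)^{\sigma}\big)^{1-\frac1q},\qquad \sigma=\frac{q-p+1}{q-1}.\tag{1.3}
$$

For $q=1$ the second factor means $\max\{w,1-w\}^{2-p}$. We show that no Orlicz ball $C$, as defined in Section 2, is a sunny nonexpansive retract. Nevertheless, $(C,\gamma C)$ is well posed when $C$ is an $L^q$-ball with $q$ in this range and $\gamma=1/\kappa(p,q)$, and in no other case.

The closest earlier work is the theory of minimal points of Beauzamy and Maurey [3]; see also Lacruz [10], who showed that minimal hulls need not be convex. To our knowledge, the fact that the minimal points of the unit ball of $L^p$ fill a larger ball goes back to [3], and we do not claim it. The number $\kappa(p,p)$ is Franchetti's constant [8], which is known to govern the radial retraction. The new results are unique solvability with $D\ne C$, the determination of $C$ for every Orlicz ball $D$, and the classification of dilations.

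Section 2 collects known tools and studies a scalar envelope. Section 3 proves the well-posedness theorem and the classification, and then the convergence of an algorithm for (1.1) on the unit ball.

## 2. Preliminaries

From now on $(\Omega,\mu)$ is a nonatomic probability space and $E=L^p(\mu)$ is real, with $1<p<\infty$ and $p\ne2$. Put $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$, so that $Ju=\|u\|^{2-p}\varphi(u)$ for $u\neq0$. A point $x\in C$ solves (1.2) if and only if $z-x$ lies in the cone

$$
N(x)=\Big\{v\in E:\ \int v\,\varphi(d-x)\le0\ \text{ for all } d\in D\Big\}.
$$

This cone is unchanged if $D$ is replaced by a dense subset. A retraction $R$ is *sunny* if $R(Rz+t(z-Rz))=Rz$ for all $t\ge0$.

**Definition 2.1.** A *Young function* is an even convex function $\Psi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Its *Orlicz ball* is $B_\Psi=\{x\in E:\int\Psi(x)\le1\}$. We use the same notation for other nonnegative integrands.

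Let $\mathcal T$ be the class of random variables $T$ with at most two values such that $\mathbb E\,\varphi(T-1)=0$. The *$p$-envelope* of $\Psi$ is

$$
\Phi(s)=\inf_{T\in\mathcal T}\mathbb E\,\Psi(sT).
$$

We also put

$$
b=\liminf_{t\to\infty}\frac{\Psi(t)}{t^{p-1}},\qquad m(s,v)=\inf_{t\in\mathbb R}\big[\Psi(t)-v\varphi(t-s)\big],\qquad V(s)=\{v:m(s,v)=\Phi(s)\}.
$$

We use three known results.

**Lemma 2.1** ([11]). *If $f:\Omega\to\mathbb R^2$ is integrable, then $\{\int_Af:A\text{ measurable}\}$ is convex.*

**Lemma 2.2** ([6]). *Let $\nu$ be a probability measure on $\mathbb R$. If $F$ is bounded and continuous and $F(u)=\int F(u+a)\,d\nu(a)$ for all $u$, then every point of the support of $\nu$ is a period of $F$.*

**Lemma 2.3** ([8, 12]; see [16, Section 1]). *On every probability space, $\|\xi-\mathbb E\xi\|_p\le\kappa(p,p)\|\xi\|_p$. On a nonatomic space, equality holds for some nonzero two-valued $\xi$.*

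**Lemma 2.4.** *Let $\Psi$ be a Young function.*

(i) *We have $m(s,v)\le\Phi(s)$. Each $V(s)$ is a nonempty compact interval, and $V(-s)=-V(s)$. The function $\Phi$ is even, $\Phi(\tau s)\le\tau\Phi(s)$ for $0\le\tau\le1$, and $\Phi(s)\le v\varphi(s)$ for $v\in V(s)$.*

(ii) *If $b=0$, then $\Phi\equiv0$. If $b>0$, then $\Phi$ restricts to an increasing homeomorphism of $[0,\infty)$. In both cases $\Phi(s)<\Psi(s)$ for $s\ne0$.*

(iii) *Let $b>0$. For $\lambda\ge0$ and $t\in\mathbb R$, the inclusion $t\in s+\lambda V(s)$ has a unique solution $s=r_\lambda(t)$, which is jointly continuous in $(\lambda,t)$. The function $\lambda\mapsto|r_\lambda(t)|$ is nonincreasing, and strictly decreasing while positive. Moreover, $\lambda\Phi(r_\lambda(t))\le|t|^p$.*

*Proof.* (i) On the line, a convex envelope is computed by two-point convex combinations. Hence $\Phi(s)$ is the value at $0$ of the convex envelope of $r\mapsto\Psi(s+\varphi^{-1}(r))$. This envelope is finite, so $m(s,v)\le\Phi(s)$ and $V(s)$ is its subdifferential at $0$. The symmetries and the scaling inequality follow from those of $\Psi$. The last inequality is the choice $t=0$ in the definition of $m$.

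(ii) If $|v|>b$, then $m(s,v)=-\infty$. So if $b=0$, then $\Phi(s)=m(s,0)=0$.

Let $b>0$. For $|v|<b$, the expression defining $m$ tends to $\infty$ as $|t|\to\infty$, uniformly for bounded $s$. Thus $m(\cdot,v)$ is continuous. Since $m(s,\tau v)\ge\tau m(s,v)$ for $0<\tau<1$, we have $\Phi=\sup_{|v|<b}m(\cdot,v)$. Therefore $\Phi$ is both a supremum and an infimum of continuous functions, and so it is continuous.

Given $s>0$, choose $v>0$ with $\Psi(t)\ge2vt^{p-1}$ for all $t\ge s$. Then

$$
\Phi(s)\ge m(s,v)\ge\min\{\Psi(s)/2,\ \Psi(s/2),\ v(s/2)^{p-1}\}>0 .
$$

As $\Phi(s)/s$ is nondecreasing, $\Phi$ increases strictly to $\infty$.

Finally, let $s>0$ and $v\in V(s)$. By (i), $v>0$. Both one-sided derivatives of $\Psi$ at $s$ are finite and positive. Hence $\Psi(t)-v\varphi(t-s)<\Psi(s)$ for $t$ slightly below $s$ if $p>2$, and for $t$ slightly above $s$ if $p<2$. This gives $\Phi(s)<\Psi(s)$.

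(iii) We have $v\in V(s)$ if and only if

$$
v\varphi(t-s)\le\Psi(t)-\Phi(s),\qquad\forall t\in\mathbb R.\tag{2.1}
$$

Thus $V$ has closed graph, and the choices $t=s\pm1$ show that it is locally bounded.

Suppose that $v'<v$ both lie in $V(s)$, and let $\bar v$ be their midpoint. By (2.1),

$$
\Psi(t)-\bar v\varphi(t-s)\ge\Phi(s)+\tfrac12(v-v')|t-s|^{p-1}.
$$

The infimum of the left side is $\Phi(s)$, so minimizing sequences tend to $s$. Then $\Psi(s)=\Phi(s)$, and hence $s=0$. It follows that $V$ is single-valued and continuous off $0$, and positive on $(0,\infty)$.

We show that $V$ is monotone by a submodularity argument, as in [17]. Suppose that $s<s'$, $v\in V(s)$, $v'\in V(s')$ and $v'<v$. Put $L(s,v,u)=\Psi(s+u)-v\varphi(u)$. For all $u_1,u_2$,

$$
L(s',v,u_1)+L(s,v',u_2)\ge L(s,v,u_1\vee u_2)+L(s',v',u_1\wedge u_2)\ge\Phi(s)+\Phi(s').
$$

The first inequality follows from the convexity of $\Psi$ if $u_1\ge u_2$, and from $v>v'$ if $u_1<u_2$. Taking infima and using (i), we get $v\in V(s')$ and $v'\in V(s)$. This is impossible, since one of $s,s'$ is nonzero.

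Consequently $V(0)=[-V(0+),V(0+)]$, and $s+\lambda V(s)$ is a strictly increasing graph with range $\mathbb R$. This defines $r_\lambda(t)$, which lies between $0$ and $t$, and gives the stated monotonicity in $\lambda$. Joint continuity follows from uniqueness and the closed graph. For $s=r_\lambda(t)$, part (i) gives $\lambda\Phi(s)\le(t-s)\varphi(s)\le|t|^p$. ∎

The next lemma computes $N(x)$. Combining Lemma 2.1 with a multiplier is a classical device; see Aumann and Perles [2].

**Lemma 2.5.** *Let $D=B_\Psi$ and $x,v\in E$.*

(i) *If $\int\Phi(x)\ge1$ and $v\in\lambda V(x)$ a.e. for some $\lambda>0$, then $v\in N(x)$.*

(ii) *If $\int\Phi(x)\le1$ and $0\ne v\in N(x)$, then $\int\Phi(x)=1$ and $v\in\lambda V(x)$ a.e. for some $\lambda>0$.*

*Proof.* Part (i) follows by integrating (2.1).

For (ii), consider the set

$$
K=\Big\{\Big(\int\Psi(d),\ \int v\varphi(d-x)\Big):d\in L^\infty\Big\}\subset\mathbb R^2.
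$$

It is convex, as one sees by applying Lemma 2.1 to functions $d1_A+d'1_{\Omega\setminus A}$. It does not meet $(-\infty,1)\times(0,\infty)$. By separation there are $\lambda_0,\lambda\ge0$, not both zero, such that

$$
\lambda_0\int v\varphi(d-x)\le\lambda\Big(\int\Psi(d)-1\Big),\qquad\forall d\in L^\infty.
$$

The choice $d=0$ excludes $\lambda_0=0$, so we may take $\lambda_0=1$. The choices $d=n\operatorname{sgn}v$ with $n\to\infty$ exclude $\lambda=0$. Hence, with $w=v/\lambda$,

$$
\int\big[\Psi(d)-w\varphi(d-x)\big]\ge1,\qquad\forall d\in L^\infty.
$$

Enumerate the rationals, and let $d_n$ be a simple function that minimizes the integrand pointwise among the first $n$ of them. The resulting integrands are integrable and decrease to $m(x,w)$. Therefore

$$
1\le\int m(x,w)\le\int\Phi(x)\le1 .
$$

So $\int\Phi(x)=1$ and $m(x,w)=\Phi(x)$ a.e. ∎

Put $q_0=\max\{1,p-1\}$ and $\kappa_q=\kappa(p,q)$.

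**Lemma 2.6.** *For $q\ge q_0$,*

$$
\inf_{T\in\mathcal T}\mathbb E|T|^q=\kappa_q^{-q}\qquad\text{and}\qquad1<\kappa_q<\infty .
$$

*The infimum is attained if $q>p-1$. The function $q\mapsto\kappa_q$ is continuous on $[q_0,\infty)$ and tends to $1$ at infinity.*

*Proof.* Let $T$ take the values $t_1,t_2$ with probabilities $a,1-a$. Write $a=w^{p-1}/(w^{p-1}+(1-w)^{p-1})$ with $0<w<1$. Then $T\in\mathcal T$ if and only if $wt_1+(1-w)t_2=1$. By Hölder's inequality and its case of equality, the largest value of $1/\|T\|_q$ under this constraint is the expression under the supremum in (1.3). This proves the formula.

That expression is bounded for $q\ge q_0$. Lemma 2.4(ii), applied to $|t|^q$, gives $\kappa_q>1$. If $q>p-1$, the expression extends continuously to $w=0,1$ with value $1$, so its supremum is attained in $(0,1)$.

The expression is jointly continuous on $(q_0,\infty)\times[0,1]$ and tends to $1$ uniformly as $q\to\infty$. Finally, $\kappa_q=\sup_T1/\|T\|_q$ is nonincreasing and lower semicontinuous in $q$, so it is also right continuous at $q_0$. ∎

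## 3. Main results

We first show that the test set determines the constraint set.

**Theorem 3.1.** *Let $\Psi$ be a Young function with $p$-envelope $\Phi$, and let $D=B_\Psi$.*

(i) *For a closed set $C\subset E$, the pair $(C,D)$ is well posed if and only if $C=B_\Phi$. This set equals $E$ exactly when $b=0$.*

(ii) *For $C=B_\Phi$, the solution map $R$ of (1.2) is a continuous sunny retraction onto $C$. If $z\notin C$, then $Rz=r_\lambda(z)$, where $\lambda>0$ is the unique number with $\int\Phi(r_\lambda(z))=1$.*

(iii) *Let $b>0$, $C=B_\Phi$ and $g(x)=\operatorname{sgn}(x)\,\Psi^{-1}(\Phi(x))$, where the inverse is taken on $[0,\infty)$. Then (1.1) with $g_1=g_2=g$ is equivalent to*

$$
x^*=R[g(y^*)-\rho A_1(y^*)],\qquad y^*=R[g(x^*)-\eta A_2(x^*)].\tag{3.1}
$$

*Proof.* The set $B_\Phi$ is closed by Fatou's lemma. If $b=0$, then $B_\Phi=E$ and every $N(x)$ is $\{0\}$ by Lemma 2.5(ii). In this case $(E,D)$ is well posed and $R=I$.

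Let $b>0$, so that $B_\Phi\ne E$. Fix $z$ and put $F(\lambda)=\int\Phi(r_\lambda(z))$. By Lemma 2.5, the solutions $x\ne z$ of (1.2) in $B_\Phi$ are the points $r_\lambda(z)$ with $\lambda>0$ and $F(\lambda)=1$.

By Lemma 2.4(iii), $F(\lambda)\le\|z\|^p/\lambda$, and $F$ is strictly decreasing while positive. Dominated convergence shows that $F$ is continuous on $(0,\infty)$. Monotone convergence gives $F(0+)=\int\Phi(z)$. So $F(\lambda)=1$ has exactly one positive root if $z\notin B_\Phi$, and none if $z\in B_\Phi$. In the latter case $x=z$ is the only solution. Thus $(B_\Phi,D)$ is well posed, and $R$ is sunny because $N(x)$ is a cone.

To prove continuity, let $z_n\to z$ and write $Rz_n=r_{\lambda_n}(z_n)$ with $0\le\lambda_n\le\|z_n\|^p$. Every subsequence has a further subsequence along which $\lambda_n\to\lambda$ and $z_n\to z$ a.e. with a majorant in $L^p$. Along it, $Rz_n\to r_\lambda(z)$ in $E$. This limit lies in $B_\Phi$ and satisfies (1.2), so it equals $Rz$.

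Now let $C$ be any closed set with $(C,D)$ well posed. Take $z$ with $\int\Phi(z)<1$, and let $x\in C$ be its solution. Since $\varphi$ is increasing,

$$
\int(z-x)\varphi(d-z)\le\int(z-x)\varphi(d-x)\le0,\qquad\forall d\in D.
$$

Thus $z-x\in N(z)=\{0\}$, and $z\in C$. Such points $z$ are dense in $B_\Phi$ by Lemma 2.4(i), so $B_\Phi\subset C$. A point $z\in C\setminus B_\Phi$ would have the two solutions $z$ and $Rz$. Hence $C=B_\Phi$.

For (iii), note that $g$ acts pointwise by a homeomorphism of $\mathbb R$, that $|g(x)|\le|x|$, and that $\Psi(g(x))=\Phi(x)$. So $D\cap L^\infty\subset g(C)\subset D$, and $g(C)$ is dense in $D$. Now apply (ii) to each line of (1.1). ∎

Following [3], call $x$ *minimal* for $D$ if the inequalities $\|y-d\|\le\|x-d\|$ for all $d\in D$ force $y=x$.

**Corollary 3.1.** *Let $\Psi$ be a Young function.*

(i) *If $x\in B_\Psi$ and $\langle v,J(y-x)\rangle\ge0$ for all $y\in B_\Psi$, then $v=0$. In particular, $B_\Psi$ is not a sunny nonexpansive retract of $E$.*

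(ii) *The closure of the set of minimal points for $B_\Psi$ is $B_\Phi$.*

*Proof.* (i) For $x\in B_\Psi$, Lemma 2.4(ii) gives $\int\Phi(x)<1$, so $N(x)=\{0\}$. Hence $(B_\Psi,B_\Psi)$ is not well posed.

(ii) We use the inequality $\|d-y\|^2\ge\|d-x\|^2+2\langle x-y,J(d-x)\rangle$. It shows that $x$ is minimal whenever $N(x)=\{0\}$, and so whenever $\int\Phi(x)<1$. It also gives $\|d-Rz\|\le\|d-z\|$ for $d\in B_\Psi$, so no point outside $B_\Phi$ is minimal. ∎

We next determine when a dilation is a suitable test operator.

**Theorem 3.2.** *Let $C$ be the Orlicz ball of a Young function, and let $\gamma>0$. The pair $(C,\gamma C)$ is well posed if and only if, for some $\varrho>0$ and some finite $q\ge\max\{1,p-1\}$,*

$$
C=\{x\in E:\|x\|_q\le\varrho\}\qquad\text{and}\qquad\gamma=1/\kappa(p,q).
$$

*For such a ball and any $z\notin C$, problem (1.2) with $D=\gamma C$ has no solution if $\gamma>1/\kappa(p,q)$, and a continuum of solutions if $\gamma<1/\kappa(p,q)$.*

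*Proof.* First let $C$ be such an $L^q$-ball. Then $\gamma C=B_\Psi$ with $\Psi(t)=|t/(\gamma\varrho)|^q$, and Lemma 2.6 gives $\Phi(s)=|s/(\gamma\kappa_q\varrho)|^q$. If $\gamma\kappa_q=1$, Theorem 3.1 applies. If $\gamma\kappa_q>1$, then $N(x)=\{0\}$ throughout $C$, so no $z\notin C$ has a solution. If $\gamma\kappa_q<1$ and $z\notin C$, then by Lemma 2.5(i) every $r_\lambda(z)$ with $\gamma\kappa_q\varrho\le\|r_\lambda(z)\|_q\le\varrho$ is a solution. All these values of the norm occur, by the properties of $F$ established above.

Conversely, suppose that $(C,\gamma C)$ is well posed, and write $\gamma C=B_\Psi$. Theorem 3.1 gives $B_\Phi=C=B_{\Psi(\gamma\,\cdot)}$. Since $C\ne E$, we have $b>0$.

Testing the equality of the two balls with functions $s1_A$ shows that $\Phi(s)=\Psi(\gamma s)$ whenever either side exceeds $1$. Testing with $s1_A+s_01_{\Omega\setminus A}$, where $\Phi(s_0)=2$, gives the same for all other $s$. As $\Phi<\Psi$ off $0$, it follows that $\gamma<1$. With $\Theta=\{T/\gamma:T\in\mathcal T\}$, we have obtained

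$$
\Psi(t)=\inf_{\theta\in\Theta}\mathbb E\,\Psi(t\theta).\tag{3.2}
$$

We shall deduce from (3.2) that $\Psi$ is a multiple of a power. For a given $q$, write

$$
P(t)=\Psi(t)/t^q\quad(t>0),\qquad c=\liminf_{t\to\infty}P(t).
$$

*Step 1. If $q\ge q_0$ and $\gamma\kappa_q\le1$, then $P\ge c$. In particular, $c<\infty$.*

Here $\mathbb E|\theta|^q\ge1$ for all $\theta\in\Theta$. Suppose that $\inf P<c'<c$. Then $H(t)=\Psi(t)-c'|t|^q$ has a negative minimum. Let $t_1>0$ be its largest minimizer, and let $(\theta_n)$ be a minimizing sequence for (3.2) at $t_1$. Then

$$
\mathbb E\big[H(t_1\theta_n)-H(t_1)\big]+c't_1^q\big(\mathbb E|\theta_n|^q-1\big)\longrightarrow0,
$$

and both terms are nonnegative.

Fix $k$ with $1<k<1/\gamma$. On the set $|t|\ge kt_1$, the difference $H(t)-H(t_1)$ is bounded below by a positive multiple of $|t|^q$. Hence $\mathbb E\big[|\theta_n|^q1_{\{|\theta_n|\ge k\}}\big]\to0$. Since $q\ge p-1$,

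$$
0=\mathbb E\varphi(\gamma\theta_n-1)\le\mathbb E\big[|\theta_n|^q1_{\{|\theta_n|\ge k\}}\big]-(1-\gamma k)^{p-1}\,\mathbb P(|\theta_n|<k).
$$

The right side has a negative limit, which is a contradiction.

*Step 2. There is $q\ge q_0$ with $\gamma\kappa_q=1$.*

Suppose that $\gamma\kappa_{q_0}<1$, and take $q=q_0$. Then $c>0$: this follows from convexity if $q_0=1$, and from $c=b$ if $q_0=p-1$. Step 1 and (3.2) give $P\ge c(\gamma\kappa_{q_0})^{-q_0}>c$, contrary to the definition of $c$.

Thus $\gamma\kappa_{q_0}\ge1$. Since $\gamma<1$, Lemma 2.6 supplies the required $q$. Fix it. By Step 1, it remains to prove that $P\le c$.

*Step 3. The case $q=p-1$.*

Now (1.3) gives $\kappa_q=2^{1-1/q}$, so $\alpha=1/(2\gamma)$ satisfies $\alpha^q=\frac12$. Fix $t>0$, choose $t_n\to\infty$ with $P(t_n)\to c$, and put $\tau_n=\gamma t_n/t$. The member of $\mathcal T$ with values $\frac12$ and $\tau_n$ takes the value $\tau_n$ with probability $2^{-q}/(2^{-q}+(\tau_n-1)^q)$. Using it in (3.2) and letting $n\to\infty$, we get

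$$
\Psi(t)\le\Psi(\alpha t)+\tfrac12ct^q.
$$

So $H(t)=\Psi(t)-ct^q$ satisfies $H(t)\le H(\alpha t)$. Iterating gives $H(t)\le H(0)=0$.

*Step 4. The case $q>p-1$.*

Let $T$ attain the infimum in Lemma 2.6. Its values satisfy $T_-<1<T_+$. Put $\alpha=|T_-|/\gamma$ and $\beta=T_+/\gamma>1$. Since $\mathbb E|T/\gamma|^q=1$, we have $\alpha<1$.

For small $|\varepsilon|$, consider the member of $\mathcal T$ with values $T_-$ and $e^\varepsilon T_+$. Let $a_\varepsilon$ be the probability of the second value. By (3.2),

$$
\Psi(t)\le(1-a_\varepsilon)\Psi(\alpha t)+a_\varepsilon\Psi(e^\varepsilon\beta t).\tag{3.3}
$$

Put $\pi_\varepsilon=(1-a_\varepsilon)\alpha^q$ and $\pi'_\varepsilon=a_\varepsilon(e^\varepsilon\beta)^q$. Their sum is smooth in $\varepsilon$ and has its minimum $1$ at $\varepsilon=0$. Hence

$$
\pi_\varepsilon+\pi'_\varepsilon=1+O(\varepsilon^2).\tag{3.4}
$$

For $M>0$ let $c_M=\max_{[M,\beta M]}P$. We claim that

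$$
P\le c_M\quad\text{on }(0,M].\tag{3.5}
$$

Otherwise $H(t)=\Psi(t)-c_Mt^q$ has a positive maximum on $[0,\beta M]$, and its largest maximizer $t_1$ lies in $(0,M)$. Then (3.3) gives the contradiction

$$
H(t_1)\le(1-a_0)H(\alpha t_1)+a_0H(\beta t_1)<H(t_1).
$$

As $\Psi$ is increasing, $c_M\le\beta^qP(\beta M)$. So (3.5) yields $P\le\beta^qc$. The function $f(u)=P(e^u)$ is therefore bounded. It is also Lipschitz, because $t\Psi'(t)\le\Psi(2t)$ a.e.

Put $B=\log\beta$ and $A=\log\alpha$, with the convention $A=0$ if $\alpha=0$. Then (3.3) reads

$$
f(u)\le\pi_\varepsilon f(u+A)+\pi'_\varepsilon f(u+B+\varepsilon).\tag{3.6}
$$

The nonnegative function $\pi_0f(\cdot+A)+\pi_0'f(\cdot+B)-f$ has integral at most $2(|A|+B)\sup f$ over every bounded interval. It is thus integrable on $\mathbb R$.

Choose $u_n\to\infty$ with $f(u_n)\to c$. After passing to a subsequence, $f(u_n+\cdot)$ converges locally uniformly to a bounded Lipschitz function $f_\infty$. This limit satisfies (3.6), and the integrability just proved gives equality for $\varepsilon=0$. By Lemma 2.2, $f_\infty$ is invariant under translation by $A$ and by $B$. Now (3.6) and (3.4) give

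$$
\pi'_\varepsilon\big(f_\infty(u)-f_\infty(u+\varepsilon)\big)\le(\pi_\varepsilon+\pi'_\varepsilon-1)f_\infty(u)=O(\varepsilon^2)
$$

for both signs of $\varepsilon$. Hence $f_\infty'=0$ a.e., and $f_\infty\equiv c$. So $c_M\to c$ along $M=e^{u_n}$, and (3.5) gives $P\le c$.

In both cases $\Psi(t)=c|t|^q$ and $\gamma\kappa_q=1$. ∎

**Remark 3.1.** (i) For an $L^q$-ball, homogeneity shows that $V(s)$ is a positive multiple of $|s|^{q-p+1}\operatorname{sgn}s$ for $s\neq0$. If $q=p$, then $R$ is the radial retraction. If $q=p-1$, it is soft thresholding, $Rz=(|z|-\lambda)_+\operatorname{sgn}z$. An example of the latter is the $L^2$-ball in $L^3$, where $\gamma=1/\sqrt2$.

(ii) Nonatomicity is needed. Let $C$ be the unit ball of $\ell^p$, and let $D=\gamma C$ with $\gamma<1$. For $z=2e_1$, every $te_1$ with $\gamma\le t\le1$ solves (1.2).

(iii) We do not assert that $B_\Phi$ is convex for every $\Psi$. The sets in Theorem 3.2 are convex.

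In (1.1) the operator $g_i$ acts on the data as well as on the test points. On the unit ball, the dilation that makes (1.2) well posed exactly offsets the expansion of the radial retraction. This leads to the following result for the algorithm of [9].

**Theorem 3.3.** *Let $C$ be the unit ball of $E$ and $Rz=z/\max\{1,\|z\|\}$. Let $\kappa=\kappa(p,p)$, $\gamma=1/\kappa$ and $g_1=g_2=\gamma I$. Suppose that $G_1=I-\kappa\rho A_1$ and $G_2=I-\kappa\eta A_2$ are Lipschitz on $C$ with constants $\ell_1,\ell_2>0$. For $x_0,y_0\in C$ and $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, define*

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nR[\gamma y_n-\rho A_1(y_n)],\\
y_{n+1}=R[\gamma x_{n+1}-\eta A_2(x_{n+1})].
\end{cases}\tag{3.7}
$$

(i) *If $\ell_1\ell_2\le1$, then (1.1) has a unique solution $(x^*,y^*)$, and*

$$
\|x_{n+1}-x^*\|\le\frac{48}{(1-\gamma)\sum_{k=1}^n\alpha_k},\qquad\|y_{n+1}-y^*\|\le\ell_2\|x_{n+1}-x^*\|.
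$$

(ii) *For any $\ell_1,\ell_2$ with $\ell_1\ell_2>1$, there are such operators for which (1.1) has more than one solution. For $\ell_1\ell_2=1$ and $\alpha_n\equiv1$, there are such operators and starting points with $\liminf n\|x_n-x^*\|>0$.*

*Proof.* Put $Su=R(\gamma u)$, $\delta=(1-\gamma)/2$ and $c=\delta/12$. We first show that $S$ is contractive in the sense of Rakotch [14], with the bound

$$
\|Su-Sv\|\le\frac{\|u-v\|}{1+c\|u-v\|},\qquad\forall u,v\in E.\tag{3.8}
$$

If $\|e\|=1$, then $\|h-\langle h,Je\rangle e\|\le\kappa\|h\|$ for every $h\in E$. To see this, apply Lemma 2.3 to $h/e$ with the probability measure $|e|^p\mu$, and note that $h$ is unchanged where $e=0$.

Let $d=\|u-v\|>0$ and $h=(v-u)/d$. For $0\le t\le d$ put $u_t=u+th$ and $s(t)=\gamma\|u_t\|$. The function $s$ is convex, and it equals $1$ at no more than two points because $E$ is strictly convex.

Where $s<1$, the Lipschitz path $Su_t$ has speed $\gamma$. Where $s>1$, put $e=u_t/\|u_t\|$. There the velocity is $(\gamma/s)(h-\langle h,Je\rangle e)$, and $s'=\gamma\langle h,Je\rangle$. So the speed is at most

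$$
\min\{1/s,\ \gamma+|s'|\}.
$$

Suppose that $d\le4$, and put $\tau=\delta d/4\le\delta$. The speed never exceeds $1$. Since $\gamma+\delta=1-\delta\le1/(1+\tau)$, the speed is at most $1/(1+\tau)$ almost everywhere outside the set

$$
\{t:\ 1\le s(t)\le1+\tau,\ |s'(t)|>\delta\}.
$$

By convexity, this set has measure at most $2\tau/\delta=d/2$. Hence

$$
\|Su-Sv\|\le\frac d2+\frac d{2(1+\tau)}\le d\Big(1-\frac\tau3\Big)=d(1-cd)\le\frac d{1+cd}.
$$

If $d>4$, then (3.8) follows from $\|Su-Sv\|\le2$.

(i) By Theorem 3.2 and Remark 3.1(i), system (1.1) is equivalent to $x^*=SG_1y^*$, $y^*=SG_2x^*$. Since $\ell_1\ell_2\le1$, the map $W=SG_1SG_2:C\to C$ also satisfies (3.8). The nested sets $W^n(C)$ therefore have diameter at most $1/(cn)$. Their closures meet in one point $x^*$, which is the unique fixed point of $W$. Put $y^*=SG_2x^*$.

For $n\ge1$ we have $x_{n+1}=(1-\alpha_n)x_n+\alpha_nWx_n$. Let $e_n=\|x_n-x^*\|\le2$. Then

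$$
e_{n+1}\le e_n-\frac{c\alpha_ne_n^2}{1+ce_n}\le\frac{e_n}{1+c\alpha_ne_n/2}.
$$

Unless the errors vanish from some point on, this gives $1/e_{n+1}\ge1/e_n+c\alpha_n/2$. Summing proves the first estimate. The second follows from $y_{n+1}=SG_2x_{n+1}$.

(ii) By Lemma 2.3 there is a two-valued $h$ with $\|h\|=1$ and $\|h-\int h\|=\kappa$. Since $\kappa>1$, we may assume that $\int h>0$. Define $A_1,A_2$ through

$$
G_ix=\kappa\mathbf 1+\ell_i\|x-\mathbf 1\|\,h .
$$

For $t>0$ we have $\|\mathbf 1+\gamma th\|>1$. Also $\|\mathbf 1+\gamma th\|=1+\gamma t\int h+O(t^2)$ as $t\to0$. Hence

$$
\zeta(t):=\|R(\mathbf 1+\gamma th)-\mathbf 1\|=t+O(t^2),
$$

and $0<\zeta(t)\le2$ for all $t>0$. The point $Wx$ depends only on $\|x-\mathbf 1\|$, and

$$
\|Wx-\mathbf 1\|=\chi(\|x-\mathbf 1\|),\qquad\chi(t)=\zeta(\ell_1\zeta(\ell_2t))=\ell_1\ell_2t+O(t^2).
$$

In particular $W\mathbf 1=\mathbf 1$.

If $\ell_1\ell_2>1$, then $\chi$ has a fixed point $t\in(0,2]$, and $W((1-t)\mathbf 1)$ is a second fixed point of $W$.

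If $\ell_1\ell_2=1$, $\alpha_n\equiv1$ and $y_0\ne\mathbf 1$, then $e_1>0$, $e_{n+1}=\chi(e_n)>0$ and $e_n\to0$. The differences $1/e_{n+1}-1/e_n$ are then bounded, so $\liminf ne_n>0$. ∎

The endpoint $\ell_1\ell_2=1$ is admissible because $p\ne2$. For $p=2$ one has $\gamma=1$, and when $A_1=A_2=0$ every pair $(x,x)$ with $x\in C$ is a solution.

**Corollary 3.2.** *Let $p>2$, and let $C,\gamma,g_i,\alpha_n$ be as in Theorem 3.3. Suppose that there are $\nu_1,\nu_2>0$ with*

$$
\langle A_i(x)-A_i(y),J(x-y)\rangle\ge\nu_i\|A_i(x)-A_i(y)\|^2,\qquad\forall x,y\in C.
$$

*If $0<\rho\le2\gamma\nu_1/(p-1)$ and $0<\eta\le2\gamma\nu_2/(p-1)$, then (1.1) has a unique solution and (3.7) converges strongly to it.*

*Proof.* For $p\ge2$ we have $\|u+v\|^2\le\|u\|^2+2\langle v,Ju\rangle+(p-1)\|v\|^2$ by [18]. Therefore

$$
\|G_1x-G_1y\|^2\le\|x-y\|^2-\kappa\rho\big(2\nu_1-(p-1)\kappa\rho\big)\|A_1(x)-A_1(y)\|^2\le\|x-y\|^2.
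$$

The same holds for $G_2$, so Theorem 3.3(i) applies. ∎

This covers the $(\omega_i,\xi_i)$-relaxed cocoercive, $\mu_i$-Lipschitz operators with $\xi_i>\omega_i\mu_i^2$ considered in [9], for which one may take $\nu_i=\xi_i/\mu_i^2-\omega_i$.
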